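# Coresets for Optimal Sum-of-Diameters Decision Trees: Worst-Case Size (Θ(h/ε))^h for Small ε and Unrestricted Dimension

Claude

*Autonomous unpublished manuscript*

## 1 Coreset Of Bounded Size

### 1.1 Notation

Throughout, $d$ and $h$ are positive integers, $\varepsilon\in(0,1)$, and $P\subset\mathbb R^d$ is a set of $n\ge2$ points. We write $[k]=\{1,\dots,k\}$, and $p[i]$ for coordinate $i$ of $p$. Diameters are Euclidean, with $\operatorname{diam}\emptyset=0$. A node of height $g$ splits along axis $\mathcal A(g)$, for a given function $\mathcal A:[h]\to[d]$. Other letters are local to their sections.

### 1.2 Definitions

For $Q\subseteq P$, $g\in[h]$ and $t\in\mathbb R$ put

$$\mathcal L(Q,g,t):=\{p\in Q\mid p[\mathcal A(g)]\le t\},\qquad \mathcal R(Q,g,t):=Q\setminus\mathcal L(Q,g,t).$$

A *0-tree* is a leaf. A *$g$-tree* is a threshold $t$ together with two $(g-1)$-trees, which receive these two sets. Let $val(Q,T)$ be the sum of the diameters of the sets that reach the leaves of $T$, and let

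$$opt(Q,g):=\min_{g\text{-trees }T}val(Q,T),$$
$$cost(Q,g,t):=opt(\mathcal L(Q,g,t),g-1)+opt(\mathcal R(Q,g,t),g-1).$$

All three quantities are monotone in $Q$. A subset $C\subseteq P$ is an *$\varepsilon$-coreset* if $cost(C,h,t)\ge(1-\varepsilon)\,cost(P,h,t)$ for every $t$. This implies $opt(C,h)\ge(1-\varepsilon)\,opt(P,h)$.

The problem comes from [1]. Theorem 1 there states a $(1+\varepsilon)^h$-approximation with no bound on size or time, and for $h=1$ its algorithm keeps all of $\{2,4,\dots,2^n\}$. Its recursion for $opt$ is printed with a maximum, although Section 5 of [1] defines optimal trees by a minimum. We treat both versions.

- Every $P$ has an $\varepsilon$-coreset of size $(O(h/\varepsilon))^h$, independent of $n$, $d$ and the spread of $P$. For fixed $d,h,\varepsilon$ it is computed in $O(n\log n)$ time (Theorem 1).
- For every $h$ and every $\varepsilon\le10^{-9}$, some instance of dimension $O(h\log(h/\varepsilon))$ needs $(\Omega(h/\varepsilon))^h$ points (Theorem 2).
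- No size bound polynomial in $2^h/\varepsilon$ holds, even in $\mathbb R^6$ (Theorem 3).
- With the maximum, the worst-case size is $\Theta(h2^h/\varepsilon)$ for $\varepsilon\le1/16$ and $d\ge2$ (Theorem 4).

We know of no earlier size bounds for this problem at general height. The coresets of Jubran et al. [3] concern squared error on full grids, and their size depends on $n$. The streaming bounds of Ta and Vu [4] concern a single split with additive error.

### 1.3 Algorithm

Recursing where a prefix cost has grown by a fixed factor is the idea of [1]. It appears earlier, combined with binary search, in the histogram algorithms of Guha, Koudas and Shim [2]. Estimating the optimum by balancing the two sides follows Section 5 of [1].

Let $\eta=\varepsilon/(12h)$. If a condition holds at one index and fails at a later one, bisection finds $j$ such that it holds at $j$ and fails at $j+1$. This needs no monotonicity. Each "find" below is such a bisection.

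**Algorithm 1.1:** Sweep$(x_0,\dots,x_m;\,u,cap)$

```
I ← {0};  i ← 0
while x_i < cap and x_m > x_i + η(u + x_i)
    find j ≥ i with x_j ≤ x_i + η(u + x_i) < x_{j+1}
    i ← j + 1;  I ← I ∪ {i}
return I
```

By construction, Sweep has two properties.

- **(S1)** If $i<i'$ are consecutive in $I$, then $u+x_{i'}>(1+\eta)(u+x_i)$.
- **(S2)** Let $i$ be the last element of $I$ with $i\le j$. If $x_i<cap$, then Sweep has found some $j'\ge j$ with $x_{j'}\le x_i+\eta(u+x_i)$.

The main procedure returns a subset, a value and a tree. Base$(Q)$ returns a pair $\{p,q\}\subseteq Q$ with $\operatorname{diam}Q\le(1+\eta)\|p-q\|$, the value $\|p-q\|$, and a leaf. For empty $Q$ it returns $\emptyset$, $0$ and a leaf.

At height $g$, let $z_1<\dots<z_m$ be the values of coordinate $\mathcal A(g)$ in $P$, and let $z_0=z_1-1$. Put $L_j=\mathcal L(Q,g,z_j)$ and $R_j=\mathcal R(Q,g,z_j)$. Let $\ell_j$ and $r_j$ be the values returned by Certify$(L_j,g-1)$ and Certify$(R_j,g-1)$, computed only when needed. Since $L_0=R_m=\emptyset$, we have $\ell_0=r_m=0$, so the index $c$ below exists.

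**Algorithm 1.2:** Certify$(Q,g)$

```
if g = 0 then return Base(Q)
find c with ℓ_c ≤ r_c and ℓ_{c+1} ≥ r_{c+1}
u ← min(r_c, ℓ_{c+1})
cap ← 2u if g < h, and ∞ if g = h
I ← Sweep(ℓ_0, ..., ℓ_m; u, cap)
J ← { m − i | i ∈ Sweep(r_m, ..., r_0; u, cap) }
W ← union of the subsets returned for L_i (i ∈ I ∪ {c+1})
                              and for R_i (i ∈ J ∪ {c})
β_j := max(u, ℓ_a + r_b), where a = max{i ∈ I | i ≤ j},
                                b = min{i ∈ J | i ≥ j}
choose j minimizing β_j
if β_j < cap then return (W, β_j, T_j) else return (W, β_j, T*)
```

The tree $T_j$ splits at $z_j$. Its subtrees are those returned for the supersets of $L_j$ and $R_j$ supplied by (S2). The tree $T^*$ splits at $z_c$ if $u=r_c$ and at $z_{c+1}$ otherwise, and uses the trees returned for its two sides.

### 1.4 Analysis

**Theorem 1.** *For every $P$, $\mathcal A$, $h$ and $\varepsilon\in(0,1)$, the output $(C,v,T)$ of* Certify$(P,h)$ *satisfies $|C|\le(c_1h/\varepsilon)^h$ for an absolute constant $c_1$, and*

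$$cost(C,h,t)\le cost(P,h,t)\le(1+\varepsilon)\,cost(C,h,t)\quad\text{for every }t.$$

*Also $val(P,T)\le(1+\varepsilon)\,opt(P,h)$. On a real RAM the time is $dn^2(O(h\log n/\varepsilon))^h$, and it is $O(n\log n)$ for fixed $d,h,\varepsilon$.*

*Proof.* Let $\rho_g=(1+3\eta)^{g+1}$, so that $\rho_g\le e^{\varepsilon/2}\le1+\varepsilon\le2$ for $g\le h$. We show by induction that the output $(W,v,T)$ of Certify$(Q,g)$ satisfies

$$v\le opt(W,g),\qquad val(Q,T)\le\rho_gv.\tag{1}$$

For $g=0$ this is the guarantee of Base. Let $g\ge1$. Every threshold cuts $Q$ as some $z_j$ does.

If $j\le c$ then $R_j\supseteq R_c$, and otherwise $L_j\supseteq L_{c+1}$. Moreover $L_j\supseteq L_a$ and $R_j\supseteq R_b$. The set $W$ contains the subsets returned for these four sets, so by induction

$$cost(W,g,z_j)\ge\beta_j.\tag{2}$$

If $\beta_j<cap$, then (S2) applies on both sides, and

$$cost(Q,g,z_j)\le val(Q,T_j)\le\rho_{g-1}\big((1+\eta)(\ell_a+r_b)+2\eta u\big)\le\rho_g\beta_j.\tag{3}$$

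Finally, $val(Q,T^*)\le2\rho_{g-1}u$, and $T^*$ is returned only when $v\ge2u$. This proves (1), and hence the claim about $T$. For $g=h$ the cap is infinite, so (2) and (3) hold for all $j$ and give the claim about $cost$.

*Size.* Let $g<h$. Every $i\in I$ except the last has $u\le u+\ell_i<3u$. By (S1), $|I|\le2+\log_{1+\eta}3\le2+2/\eta$, and the same holds for $J$. So $W$ is a union of at most $10/\eta$ returned subsets, which gives $|W|\le2(10/\eta)^g$.

For $g=h$, the tree $T^*$ partitions $P$ into at most $k=2^h$ sets whose diameters sum to at most $4u$. By (1), $\ell_i$ lies between $opt(L_i,h-1)/2$ and $opt(L_i,h-1)$. Lemma 5 in Appendix A therefore places all the numbers $u+\ell_i$ in at most $k^2$ intervals of the form $[y,25ky]$. By (S1),

$$|I|\le k^2\big(1+\log_{1+\eta}(25k)\big)=O(4^hh/\eta),$$

and likewise for $J$. Hence $|C|=O(4^hh/\eta)\cdot(10/\eta)^{h-1}\le(c_1h/\varepsilon)^h$.

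*Time.* Each bisection makes $O(\log n)$ recursive calls, and $\beta_j$ is piecewise constant in $j$ with $O(|I|+|J|)$ pieces. So there are $(O(h\log n/\varepsilon))^h$ calls to Base. Each input is the intersection of $P$ with a box and is represented by that box. Brute force answers a call in $O(dn^2)$ time.

For fixed $d,h,\varepsilon$, take a constant-size set $U$ of unit vectors with $\max_{\theta\in U}\langle x,\theta\rangle\ge\|x\|/(1+\eta)$ for all $x$. A kd-tree is built in $O(n\log n)$ time, and it decomposes the points in a box into $O(n^{1-1/d}+\log n)$ subtrees in time of that order [6]. Store at each subtree its extreme points along $U$. Base then returns the farthest of the extreme pairs of the box. All the calls together take $o(n)$ time. □

## 2 (No) Smaller Coreset

### 2.1 Notation

In Sections 2 and 3 a point consists of *features*, on which trees split, and a *label*. Diameters are measured on labels only. This loses no generality. Multiplying the features by $\tau>0$ does not change which partitions trees induce, and as $\tau\to0$ true diameters tend to label diameters. Any finite family of strict inequalities between costs therefore persists for small $\tau$.

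Let $H=h-1$. The top $H$ levels of an $h$-tree form its *skeleton*. The leaves of the skeleton are *cells*, numbered $1,\dots,2^H$ from the left. Heights now refer to the skeleton, so cells have height 0. The skeleton splits on *routing* features. The last split, inside a cell, uses a separate feature called the *rank*.

For a skeleton node $\nu$, let $\mu(\nu)$ be the last cell of its left subtree. Cells $\mu(\nu)$ and $\mu(\nu)+1$ are *adjacent* to $\nu$. A skeleton is *regular* if the threshold of every $\nu$ lies in $[\mu(\nu),\mu(\nu)+1)$. The *price* of a cell is $opt(Q,1)$, where $Q$ is the set of points reaching it.

Our instances contain a *guard* for each cell $\sigma$, with all routing features equal to $\sigma$. The guards share one rank, lower than all other ranks.

**Lemma 1.** *If consecutive guards have labels at distance at least $\Lambda$, then every $h$-tree with $val(P,T)<\Lambda$ has a regular skeleton.*

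*Proof.* The guards reaching a cell are consecutive, and the last split cannot separate them. So each cell gets at most one guard, and by counting exactly one. Splits preserve their order, so guard $\sigma$ reaches cell $\sigma$. Thus $\nu$ separates guards $\mu(\nu)$ and $\mu(\nu)+1$. □

### 2.2 Construction

Let $\varepsilon\le10^{-9}$, and put

$$\delta=10^6\varepsilon,\quad q=1+\delta,\quad \kappa=\tfrac1{160},\quad M=\lceil h/\delta\rceil,\quad N=\lfloor\log_q20\rfloor,\quad b=\min(3,H).$$

All regular skeletons will have nearly the same total price, while each point helps to certify this for only a few of them.

**Routing.** Each height has its own routing feature. A non-guard point has a *home* cell and a *demand* $a\in\{0,\dots,M\}^H$. Let $\nu$ be the ancestor of its home at height $g$. Its feature for that height is $\mu(\nu)+\frac{a_g}{M+1}$ if the home is in the left subtree of $\nu$, and $\mu(\nu)+1-\frac{a_g}{M+1}$ otherwise.

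Suppose a regular skeleton has threshold $t$ at $\nu$, and let $j=\lfloor(M+1)(t-\mu(\nu))\rfloor$. The cells in the left subtree of $\nu$ have *share* $j$ at height $g$, and those in the right subtree have share $M-j$.

**Lemma 2.** *In a regular skeleton, a point reaches its home if its demand is at most the home's share at every height. Otherwise, let $\nu$ be the highest ancestor of the home at which this fails. The point then* strays at $\nu$: *it reaches the cell adjacent to $\nu$ on the side opposite to its home.*

*Proof.* By the choice of features, the point turns toward its home exactly when demand is at most share. Suppose it wrongly turns right at $\nu$. Its remaining routing features are at most $\mu(\nu)$ and the remaining thresholds are at least $\mu(\nu)+1$, so it turns left from then on. If it wrongly turns left, its remaining routing features are at least $\mu(\nu)+1$ and exceed all remaining thresholds. □

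**Cells.** The subtrees of height $b$ are *blocks*. Cell number $\min(4,2^b)$ of a block is its *line cell*. The $b$ ancestors of the line cell within the block are *lower nodes*. The *side cell* of a lower node is its adjacent cell on the side opposite to the line cell.

For $b=3$ the lower nodes split the block at $4|5$, $2|3$ and $3|4$, with side cells 5, 2 and 3. For $b=2$ only the last two occur. For $b=1$ the split is $1|2$, with side cell 1. In all cases, the other cell adjacent to a lower node is the line cell or a different side cell.

Nodes of height above $b$ are *upper nodes*, and their adjacent cells are *sinks*. A sink is cell 1 or 8 of a block and is adjacent to exactly one upper node.

**Labels.** By Lemma 6 there are unit vectors $w_a$, one for each demand, with $|\langle w_a,w_{a'}\rangle|\le1/8$ for $a\ne a'$. Let $e_0,\dots,e_3$ be orthonormal and orthogonal to all $w_a$. The total dimension is $O(h\log(h/\varepsilon))$. Define the directions

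$$\theta_*=e_0/\sqrt q,\qquad\theta_a=(e_0+\sqrt\delta\,w_a)/\sqrt q.$$

They have norm at most 1, and any two of them satisfy

$$\langle\theta,\theta'\rangle\ge1-\tfrac98\delta,\qquad\langle\theta,\theta'\rangle\le1-0.87\delta\ \text{ if }\theta\ne\theta'.\tag{4}$$

For $b\le g\le H$ put

$$v_g(a)=\prod_{i>g}\frac{1+a_i/M}{3},\qquad R_g=160\,(2/3)^{g-b},$$

and let

$$v(a)=v_b(a),\qquad s(a)=v(a)\Big(1+\frac\kappa M\sum_{i\le b}a_i\Big),\qquad m(a)=\lceil\log_qs(a)\rceil.$$

The set $P$ has four kinds of points.

1. *Guards.* Guard $\sigma$ has label $0$ if $\sigma$ is a line cell, and $1800\,\sigma e_0$ otherwise.
2. *Line points.* For every line cell as home and every demand $a$, write $m=m(a)$. There is a *tail* with rank $m-N$ and label $-q^m\theta_a$. For each integer $i\in[m-N,m]$ there are two points of rank $i$, with labels $q^i\theta_*$ and $q^i\theta_a$. The second is a *ray point of depth $m-i$*.
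3. *Side points.* Take as home the side cell of a lower node of height $i$. For every demand $a$ that vanishes on $[b]\setminus\{i\}$ there is a point with label $-2\kappa v(a)(1+a_i/M)e_i$. If also $a_i=0$, there is a second point with label $160\,v(a)e_i$.
4. *Ballast.* Take as home a sink of an upper node of height $g$. For every demand $a$ that vanishes on $[g]$ there are two points with labels $\pm R_gv_g(a)e_0$.

Side points and ballast share one rank, lower than the ranks of all line points.

### 2.3 Analysis

Fix a regular skeleton. A node of height $g\ge b$ has *weight* $v_g(a)$, where $a$ is the share vector of any cell below it. The factors of two siblings sum to 1, so the weights at each height sum to 1. For a block whose line cell has share vector $a$, write $v=v(a)$, $s=s(a)$ and $S=q^{m(a)}$. Then $v\le s\le S$. Let

$$V=2+160b+4\kappa b+4\sum_{g=b+1}^HR_g<1800.$$

**Lemma 3.** *The line cell of each block has price $2S$, and the prices of all cells sum to $V+2\sum_{\mathrm{blocks}}(S-s)$. Consequently $opt(P,h)\ge V$.*

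*Proof.* A point can stray only where its demand is positive, hence only at upper or lower nodes. In any cell, the last split can isolate the guard. We consider each type of cell.

*A sink of a node $\nu$ of height $g$ and weight $\omega$.* A non-guard point arriving here is ballast of $\nu$, or has strayed at $\nu$. In the second case it is a line point, a side point, or ballast of a node below $\nu$. Each factor in the definition of $v_g$ is at most $2/3$, so the label has norm at most $R_gv_g(a')$, where $a'$ is the demand. The point passed all nodes above $\nu$, so $v_g(a')\le\omega$. Two points of equal rank with labels $\pm R_g\omega e_0$ do arrive. The price is therefore $2R_g\omega$.

*The side cell for height $i$.* Its share at height $i$ is $M-a_i$. Its own arriving labels lie on the segment from $-2\kappa v(2-a_i/M)e_i$ to $160ve_i$, and both endpoints arrive with equal rank. Stray labels are orthogonal to $e_i$ and have norm at most $2v$. They are within $4v$ of each other, and within $v\sqrt{160^2+4}\le160v+2\kappa v$ of every point of the segment. The price is therefore $160v+2\kappa v(2-a_i/M)$.

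*The line cell.* It receives its guard, its line points with demands $a'\le a$, and stray side points of norm at most $4\kappa v\le S/40$. All these labels have norm at most $S$, so the price is at most $2S$.

For the reverse inequality, use the points of demand $a$. If the split does not separate ranks $m(a)-N$ and $m(a)$, one leaf contains both $\pm S\theta_a$. Otherwise it separates ranks $i$ and $i+1$ in that range. The left leaf contains $-S\theta_a$ and $q^i\theta_a$, at distance $S+q^i$. The right leaf contains $q^{i+1}\theta_*$ and $S\theta_a$, whose projections on $\theta_a$ differ by $S-q^i$. So the price is $2S$.

Every other cell receives only its guard. The line and side cells of a block sum to $2(S-s)+(2+160b+4\kappa b)v$, and the sinks for height $g$ sum to $4R_g$. This gives the total. The last claim follows from Lemma 1 with $\Lambda=1800$. □

A ray point with demand $a'$ is *active* if $a'\le a$ and $m(a')=m(a)$, where $a$ is the share vector of its home.

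**Lemma 4.** *Let $k$ be an integer with $10\le q^k\le20$. If $C\subseteq P$ has no active ray point of depth $k$, then on $C$ the line cell of each block has price at most $2S-\delta S/40$.*

*Proof.* Let $r=S/q^k\in[S/20,S/10]$, and split after rank $m(a)-k$. By (4), for $x,x'\ge0$,

$$\|x\theta-x'\theta'\|^2\le F(x,x'):=(x-x')^2+\tfrac94\delta xx'.$$

The function $F$ is convex in each variable, so on a square it is maximized at a corner.

The right leaf contains only labels $x\theta$ with $qr\le x\le S$. As $\delta\le10^{-3}$, its diameter is at most

$$\sqrt{F(qr,S)}\le S-qr+\frac{9\delta qrS}{8(S-qr)}\le S-r+0.26\,\delta r.$$

The left leaf contains tails $-x\theta$ with $x\le S$, labels $x'\theta'$ with $x'\le r$, and labels of norm at most $r/2$. Consider a pair $-x\theta$, $x'\theta'$. If $\theta\ne\theta'$, then by (4) its distance is at most

$$\sqrt{(S+r)^2-1.74\,\delta rS}\le S+r-0.79\,\delta r.$$

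If $\theta=\theta'$, the two points have the same demand. Then $(x,x')=(S,r)$ would make the second an active ray point of depth $k$. Since $x$ and $x'$ are powers of $q$, the distance is at most $S+r-\delta r/q$.

Two tails are within $\sqrt{F(0,S)}=S$, and all remaining pairs are within $S+r/2$. The two diameters thus sum to at most $2S-0.53\,\delta r\le2S-\delta S/40$. □

**Theorem 2.** *There is an absolute constant $c_2>0$ with the following property. For every $h\ge1$ and $\varepsilon\le10^{-9}$ there are an axis function and a set $P$ of dimension $O(h\log(h/\varepsilon))$ such that every $C\subseteq P$ with $opt(C,h)\ge(1-\varepsilon)\,opt(P,h)$ has $|C|\ge(c_2h/\varepsilon)^h$. In particular, this holds for every $\varepsilon$-coreset.*

*Proof.* It suffices to show that $opt(C,h)<(1-\varepsilon)V$ whenever

$$1280\,h^2(900\,\delta/h)^h\,|C|<1.\tag{5}$$

At least $\log_q2-1\ge1/(2\delta)$ integers $k$ satisfy $10\le q^k\le20$. Fix one for which $C$ has at most $2\delta|C|$ ray points of depth $k$.

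We will find a regular skeleton in which none of these points is active and $S-s\le\kappa\delta v$ in every block. Lemmas 3 and 4 then give

$$opt(C,h)\le V+\sum_{\mathrm{blocks}}\Big(\frac{\delta v}{80}-\frac{\delta v}{40}\Big)=V-\frac\delta{80}<(1-\varepsilon)V.$$

If $h=1$, then $S=s=1$, and (5) gives $2\delta|C|<1$, so we are done.

Let $h\ge2$. At every node except the parents of line cells, choose the left share independently and uniformly from $\{0,\dots,M\}$. In each block, only the share $a_1$ of the line cell remains to be chosen.

As $a_1$ varies, $s$ runs from some $s_0\in[v,2v]$ to $s_0+\kappa v$ in steps of $\kappa v/M\le\kappa\delta v$. This range contains at least $\log_q(1+\kappa/2)-1\ge1/(640\delta)$ powers of $q$. Choose one uniformly, and take the largest $a_1$ for which $s$ does not exceed it. The chosen power is within $\kappa\delta v<\delta s$ of $s$. Hence it equals $S$, and $S-s\le\kappa\delta v$.

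Suppose a given ray point with demand $a'$ is active. Comparing $s(a)$ and $s(a')$ factor by factor,

$$1+\delta>\frac{s(a)}{s(a')}\ge1+\frac{\kappa}{2M}\sum_{i=1}^H(a_i-a_i').$$

So the $h-2$ nonnegative integers $a_i-a'_i$, $2\le i\le H$, sum to at most $320\delta M\le321h$. The number of such vectors is at most

$$\binom{322h}{h-2}\le\frac{(322h)^{h-2}}{(h-2)!}\le(322e)^h\le900^h.$$

Each occurs with probability at most $(\delta/h)^{h-2}$. Given $a_2,\dots,a_H$, the event $m(a)=m(a')$ has probability at most $640\delta$. The expected number of active ray points of depth $k$ in $C$ is therefore at most

$$2\delta|C|\cdot900^h(\delta/h)^{h-2}\cdot640\delta,$$

which is below 1 by (5). So the required skeleton exists. □

## 3 (No) Polynomial Coreset In Fixed Dimension

For unconstrained clustering into $k$ parts with the sum of radii, $O(k(k/\varepsilon)^d)$ points preserve the optimum in fixed dimension [5]. The next theorem excludes a bound of this form for our trees with $k=2^h$ leaves. For $d=6$ and $\varepsilon=2^{-h}$ it gives $2^{\Omega(h^2)}$. It does not determine the exact size in fixed dimension.

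**Theorem 3.** *Let $d\ge6$, $h\ge3d$ and $\varepsilon<1/(dh^2)$. Put $p=d-5$ and $r=\lfloor(h-2d+2)/(d-3)\rfloor$. For some axis function and some $P\subset\mathbb R^d$, every $\varepsilon$-coreset has at least $(dh^2\varepsilon)^{-pr}-1$ points.*

*Proof.* Use a real label, a rank, and $w=d-2$ routing features. Height $g$ of the skeleton splits on feature $g\bmod w$. All non-guards have the same rank. Space the guard labels widely, so that by Lemma 1 only regular skeletons matter. The node of height $g$ on the leftmost path then has threshold $2^{g-1}+t_g$ with $t_g\in[0,1)$.

Let $N\ge1$ be the largest integer with $\varepsilon dh^2N<1$, and let $B=prN$.

*Probes.* For $g\ge2w+1$, a *probe* of class $g$ and size $y\le B$ is a pair of points with labels $\pm y/2$ and identical features. It has an offset $\alpha_i\in[0,1)$ for each $i\in\{g-w+1,\dots,g\}$, and its feature $i\bmod w$ equals $2^{i-1}+\alpha_i$.

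A probe leaves the leftmost path at the highest such $i$ with $\alpha_i>t_i$, or at $i=g-w$ if there is none. Afterwards it turns right on exactly the $g-i$ features that were assigned at heights above $i$. At least $w$ levels remain, so every feature is tested. Its cell therefore depends only on $(g,i)$, and distinct pairs give distinct cells.

For each class in use we designate one exit height, and a probe *fires* if it leaves there. To each of the other $w$ cells of the class we add two points with labels $\pm B/2$ and the routing features of that cell's guard. These cells have a fixed total price $B_0\le whB$. The price of a designated cell is the largest size of a firing probe of its class, or 0 if none fires.

*Two orders.* Order the strings of a given length over $\{0,\dots,N\}$ by their digit sum $|c|$. Break ties lexicographically for the first order, and in the opposite way for the second. Let $X$ and $Y$ be strictly increasing maps into $[0,1)$ for these two orders, with value 0 on the empty string. Two facts follow directly.

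- **(a)** If $X(c')\le X(c)$ and $f'\le f$ coordinatewise, then the concatenations satisfy $X(c'f')\le X(cf)$. The same holds for $Y$.
- **(b)** If $c'\ne c$, $X(c')\le X(c)$ and $Y(c')\le Y(c)$, then $|c'|<|c|$.

*The instance.* Name consecutive heights, from the top, as follows: $x_0,y_0$, and then for each stage $k\in[r]$, $p$ *digit heights* followed by $x_k,y_k$. Then $x_k=x_{k-1}-(w-1)$ and $x_r\ge2w+1$. The skeleton's *digit* at a digit height $g$ is $\lfloor(N+1)t_g\rfloor$. We use three kinds of probes, with all unspecified offsets equal to 0.

1. For each digit height $g$ and $0\le j<N$, there is a probe of class $g$ with size $N-j$, offset $\alpha_g=(j+1)/(N+1)$ and designated exit $g$. The resulting price is $N$ minus the digit.
2. For each $k\in[r]$ and strings $c,f$ of lengths $(k-1)p$ and $p$, there is a probe of class $x_{k-1}$ with size $B$ and designated exit $x_k$. Its offsets are $X(c)$ at $x_{k-1}$, $f_j/(N+1)$ at the $j$-th digit height of stage $k$, and $X(cf)$ at $x_k$. There are analogous probes with $y,Y$ in place of $x,X$.
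3. For each string $c$ of length $pr$, there is a *final* probe of class $x_r$ with size $|c|$ and designated exit $x_r-w$. Its offsets are $X(c)$ at $x_r$ and $Y(c)$ at $y_r$.

Let $V=B_0+B\le dh^2N$. Consider a regular skeleton with digit string $c$. If a probe of the second kind fires, the total price is at least $V$. Otherwise, induction on $k$ gives $t_{x_k}\ge X(c_1\dots c_{kp})$ and $t_{y_k}\ge Y(c_1\dots c_{kp})$. Then the final probe of $c$ fires, and the total is at least $B_0+(B-|c|)+|c|=V$. Hence $opt(P,h)\ge V$.

Now suppose $C$ misses both points of the final probe of some $c$ with $|c|>0$. Choose the digit string $c$, and choose all $t_{x_k},t_{y_k}$ to give equality above. By (a), no probe of the second kind fires. By (b), every other final probe that fires has size at most $|c|-1$. So $opt(C,h)\le V-1<(1-\varepsilon)V$.

A coreset must therefore meet $(N+1)^{pr}-1$ disjoint pairs, and $N+1\ge1/(dh^2\varepsilon)$. □

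## 4 Coreset For Maximizing Trees

In this section $opt(Q,g)$ is the maximum of $val(Q,T)$ over $g$-trees, as printed in [1]. The definitions of $cost$ and of an $\varepsilon$-coreset change accordingly.

**Theorem 4.** *In the maximizing version, every $P$ has an $\varepsilon$-coreset of size $O(h2^h/\varepsilon)$. For every $h\ge1$ and $\varepsilon\le1/16$, some planar set and axis function require $\Omega(h2^h/\varepsilon)$ points.*

*Proof.* Every $Q$ has a subset of at most $2^h$ points with the same value of $opt(\cdot,h-1)$: take a diametral pair from each leaf of a maximizing tree. Call it the *witness* of $Q$. Also, $\operatorname{diam}Q\le opt(Q,h-1)\le2^{h-1}\operatorname{diam}Q$.

Define $L_j,R_j$ for $P$ at height $h$ as in Section 1.3, and let $u=\frac12\operatorname{diam}P$. For $i<j$, the sets $L_j$ and $R_i$ intersect and cover $P$, so their diameters sum to at least $2u$. Hence at most one cut has cost below $u$. Put the witnesses of its two sides into $C$.

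Run Sweep in both directions on the exact values $opt(L_j,h-1)$ and $opt(R_j,h-1)$, with this $u$, with $\eta=\varepsilon/3$ and with $cap=\infty$. Add the witnesses of the selected sets to $C$. The values are at most $2^hu$, so by (S1) only $O(h/\varepsilon)$ sets are selected. For every cut of cost at least $u$, (S2) and monotonicity give

$$cost(P,h,t)\le(1+\eta)\,cost(C,h,t)+2\eta u\le cost(C,h,t)+\varepsilon\,cost(P,h,t).$$

This proves the upper bound.

For the lower bound let $K=2^{h-1}$, $\delta=16\varepsilon$, $y_j=(1+\delta)^j$ and $J=\lfloor\log_{1+\delta}(2K)\rfloor=\Omega(h/\varepsilon)$. For $j\in[J]$ and $i\in[K]$, take the points $(jK+i,0)$ and $(jK+i,y_j)$. The root splits on the second coordinate, and all other nodes on the first. By the scaling argument of Section 2.1, we may measure diameters in the second coordinate only.

Take $t=y_j$. The left side has optimum $Ky_j$, attained by separating the $K$ columns of group $j$. On the right side the second coordinate is nondecreasing in the first, so its optimum is at most $y_J\le2K$. Thus $cost(P,h,t)\le3Ky_j$.

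If $C$ has at most $K/2$ points with second coordinate $y_j$, then in any tree at least $K/2$ leaves on the left have diameter at most $y_{j-1}$. The cost drops by at least

$$\frac K2\,(y_j-y_{j-1})\ge4\varepsilon Ky_j>\varepsilon\,cost(P,h,t).$$

So every coreset has more than $JK/2$ points. □

## A Utilities

**Lemma 5.** *Let $P$ be partitioned into at most $k$ sets whose diameters sum to at most $4u$. There are at most $k^2$ intervals $[y,25ky]$ with the following property. If some $Q\subseteq P$ is partitioned into at most $k$ sets whose diameters sum to $s$, and $s/2\le x\le s$, then $u+x$ lies in one of the intervals.*

*Proof.* Choose a representative of each nonempty part of $P$. For each distance $D$ between representatives, including $D=0$, take $y=(u+D)/5$.

Let $z$ be the largest diameter of a part of $Q$, so that $z/2\le x\le kz$. Replacing a pair at distance $z$ by its representatives gives some $D$ with $|z-D|\le4u$. Then $u+D\le5u+2x\le5(u+x)$, and $u+x\le u+k(D+4u)\le5k(u+D)$. □

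The last lemma is standard.

**Lemma 6.** *In dimension $D=\lceil256\ln(2K)\rceil$ there are $K$ unit vectors whose pairwise inner products are at most $1/8$ in absolute value.*

*Proof.* Choose the vectors independently and uniformly from $\{\pm D^{-1/2}\}^D$. By Hoeffding's inequality, a given pair fails with probability at most $2e^{-D/128}\le1/(2K^2)$. A union bound finishes the proof. □
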